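# The Price of Concept Drift in Federated Mutual Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated mutual transfer learning improves estimation by pooling clients that belong to the same hidden subgroup. Existing guarantees under concept drift require the subgroups to be well separated at every time step. We determine what drift costs without any separation. Let $M$ clients form $K$ subgroups whose $q$-dimensional parameters change arbitrarily over $T$ steps, and let clients change subgroup $s$ times in total. The minimax cumulative squared error is $KqT+M+s$, up to logarithms. We give an online, tuning-free, polynomial-time method, **ResTrack**. For fixed $K$ and subgroups of size at least $m$, its error is, up to logarithms,
$$qT+M+s+\sqrt{MqT\cdot\min\{T,\ s/\max(m,\sqrt M)\}}.$$
This is minimax optimal for balanced subgroups. Under the $k$-part bipartite planted clique conjecture, no polynomial-time method, even an offline one, improves the rate by a polynomial factor. Membership drift therefore creates a statistical–computational gap already for two subgroups, and its largest size is $M^{1/4\pm o(1)}$.

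## 1. Introduction

In mutual transfer learning (Cheng et al., 2020; Xu et al., 2022), data domains fall into unknown subgroups, called the *learnability structure*. In the federated version with concept drift (Xu et al., 2024), client $i$ observes at time step $t$
$$y_{i,t}=X_{i,t}\beta_t+Z_{i,t}(\theta_{i,t}+u_{i,t})+\varepsilon_{i,t},\qquad \theta_{i,t}=\alpha_{k_i(t),t}\in\mathbb R^q. \tag{1}$$
Here $\beta_t$ is common to all clients, $u_{i,t}$ is a random effect, and $\theta_{i,t}$ is the parameter that can be transferred within subgroup $k_i(t)$. Both the centers $\alpha_{k,t}$ and the labels $k_i(t)$ may drift.

Xu et al. (2024) ask whether a method can follow this structure without tuning. Their method, AdaGrP, clusters the local estimates again at each step. It is guaranteed to succeed when the data of that single step separate the subgroups. Two difficulties remain.

**(1) Weak separation.** Subgroups may be indistinguishable at every single step and yet differ substantially over time. Evidence must then be accumulated while the centers jump and the members leave.

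**(2) Computation.** There are exponentially many membership histories. It was not known what is lost by not searching through them.

This paper resolves both for a bounded number of subgroups, and in a large part of the range where $K$ grows. The contributions are as follows.

- **Tuning-free tracking.** ResTrack is online and uses one upload per client per step. It is not told the number of subgroups, their sizes or the amount of drift. It satisfies an oracle inequality for *every* parameter sequence, with no separation, boundedness or smoothness condition (Theorem 4.5).
- **Matching lower bound.** Under a published planted clique conjecture, no polynomial-time estimator is polynomially better when $K=M^{o(1)}$. The same holds for growing $K$ when $KqT\ge M+s$ (Theorem 4.8).
- **The price of drift.** For fixed $K$, efficient methods attain the minimax rate up to logarithms if memberships are fixed or subgroups are balanced. Small subgroups with changing members can cost an extra factor $M^{1/4}$, and never more (Corollary 4.10).

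**Notations.** We write $[n]=\{1,\dots,n\}$. The Euclidean or operator norm is $\|\cdot\|$, and the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Rows of matrices are treated as column vectors. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $C$ denotes an absolute constant. The notation $\tilde O$ also hides powers of
$$L=\lceil\log_2(16MqT)\rceil .$$

## 2. Background

### 2.1. Problem Formulation

Let $\Theta\in\mathbb R^{M\times qT}$ have rows $\theta_i=(\theta_{i,1},\dots,\theta_{i,T})$. A *switch* is a pair $(i,t)$ with $k_i(t)\ne k_i(t-1)$. For $K\le M$ and $s\le M(T-1)$, let $\mathcal C(K,s,m)$ be the set of matrices with $\theta_{i,t}=\alpha_{k_i(t),t}$ such that

- the labels take values in $[K]$ and have at most $s$ switches;
- every nonempty subgroup $S_{k,t}=\{i:k_i(t)=k\}$ has at least $m$ members.

The centers are unrestricted, and $m=1$ places no restriction on sizes. The *risk* of an estimator is $\mathbb E\|\hat\Theta-\Theta\|_F^2$. An estimator is *online* if $\hat\theta_{i,t}$ uses only the data of steps $1,\dots,t$. The global parameter needs no structure recovery, so we treat it as a nuisance.

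Our rates involve
$$\bar m=\max(m,\sqrt M),\qquad B=\min\Big\{T,\ 1+\frac{s}{K\bar m}\Big\},\qquad \Gamma=K\sqrt{MqTB}. \tag{2}$$
Roughly, $B$ counts how often $s$ switches can completely renew $K$ subgroups of size $\bar m$.

### 2.2. Reduction to Gaussian Uploads

We assume fixed designs $(X_{i,t},Z_{i,t})$ of full column rank. The vectors $u_{i,t}\sim\mathcal N(0,\sigma_u^2I)$ and $\varepsilon_{i,t}\sim\mathcal N(0,\sigma_\varepsilon^2I)$ are all independent, with known variances.

The local generalized least squares estimate of $\theta_{i,t}$ then has law $\mathcal N(\theta_{i,t},\Sigma_{i,t})$ with $\Sigma_{i,t}$ known. Let $\sigma^2$ be a known bound on all $\|\Sigma_{i,t}\|$. Each client adds independent $\mathcal N(0,\sigma^2I-\Sigma_{i,t})$ noise and uploads the result. The server thus observes, $q$ columns at a time,
$$Y=\Theta+\sigma\Xi,\qquad \Xi\text{ with independent }\mathcal N(0,1)\text{ entries}. \tag{3}$$
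Conversely, data from (1) can be simulated from (3) with $\sigma=\sigma_u$ by setting $y_{i,t}=Z_{i,t}Y_{i,t}+\varepsilon_{i,t}$. We state all results for (3). The upper bounds hold for (1) with $\sigma$, and the lower bounds hold for (1) with $\sigma_u$.

## 3. Methodology

### 3.1. Residual Tracking

ResTrack never commits to a partition. It repeatedly improves an estimate of $\Theta$. In each round, every client contributes candidate trajectories, and every client then aggregates all the candidates.

Put $R=\lceil\log_2L\rceil$ and $b=4\sqrt L$. The server first splits $Y$ into $3R+1$ independent copies, as in Nemirovski (2000). It draws independent matrices $N^0,\dots,N^{3R}$ with $\mathcal N(0,(3R+1)\sigma^2)$ entries and forms $Y+N^c-\bar N$, where $\bar N$ is their average. These copies are uncorrelated, hence independent, with mean $\Theta$ and entry variance $(3R+1)\sigma^2$.

**Throughout Section 3 and in Lemma 4.4, we choose units in which this variance is 1.**

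A *window* is a dyadic interval $J=\{(a-1)2^h+1,\dots,a2^h\}\subseteq[T]$. We identify it with its $n_J=q|J|$ columns, and a subscript $J$ means restriction to those columns. There are fewer than $2T$ windows. Every interval in $[T]$ is a disjoint union of at most $2L$ of them.

> **Algorithm 1: ResTrack**
> 1. Name the copies $Y^0$ and $(U^r,V^r,Y^r)_{r\in[R]}$. Set $\hat\Theta^0=Y^0$.
> 2. For $r=1,\dots,R$:
>    - on every window, build candidates from $(\hat\Theta^{r-1},U^r,V^r)$ by Algorithm 2;
>    - for every client $i$, compute $\hat\theta^r_i$ from $(Y^0_i,Y^r_i)$ and the candidates by Algorithm 3.
> 3. Output $\hat\Theta^R$.

Every quantity at column $\tau$ depends only on columns up to $\tau$. All rounds can therefore be advanced together, one column at a time, and ResTrack is online.

### 3.2. Causal Residual Filtering

For symmetric $G$, let $\operatorname{tri}(G)$ be the lower triangular matrix $H$ with $H+H^\top=G$. For $\lambda>0$ define
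$$F_\lambda(G)=\big(H(H+\lambda I)^{-1}\big)^L,\qquad H=\operatorname{tri}(G). \tag{4}$$
This matrix is lower triangular, and its row $\tau$ depends only on the leading $\tau\times\tau$ block of $G$. It is an online substitute for projecting onto the eigenvectors of $G$ with eigenvalue above $\lambda$.

> **Algorithm 2: Candidates on window $J$ in round $r$**
> 1. Set $\omega=\sqrt{n_J}+b$ and $\nu_J=2\sqrt M\,\omega+9\omega^2$.
> 2. Set $D=(U^r-\hat\Theta^{r-1})_J$ and $G=D^\top D-(M-\nu_J)I$.
> 3. Take as filters $F=I$ and $F=F_\lambda(G)$ for $\lambda=4L\nu_J2^h$, $h=0,\dots,2L$.
> 4. For each filter $F$ and client $j$, output the candidate
> $$g_j=\hat\theta^{r-1}_{j,J}+F\,(V^r_j-\hat\theta_j^{r-1})_J.$$

The inverse in (4) exists almost surely. An error shared by many clients produces a large eigenvalue of $G$, so the filter corrects it. Because only residuals are filtered, the size of the centers never enters the analysis.

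### 3.3. Personalized Aggregation

A single candidate may be poor. What matters is that the *average* of the candidates over a subgroup is accurate. Algorithm 3 competes with all such averages. Let $\phi$ denote clipping to $[-\frac1{8b},\frac1{8b}]$.

> **Algorithm 3: Aggregation for client $i$ in round $r$**
>
> Give weight $W_{g,\eta}=1$ to each candidate $g$ and each rate $\eta=2^{-h}/(184b^2)$, $h=0,\dots,L$. A pair $(g,\eta)$ is *active* on the window of $g$. For each column $\tau$:
> 1. Set $\mathcal I_\tau=[Y^0_{i\tau}-2b,\,Y^0_{i\tau}+2b]$ and $\Phi(p)=\sum_{\text{active}}W_{g,\eta}\,\phi(\eta(g_\tau-p))$.
> 2. Let $\hat\theta^r_{i\tau}$ be the smallest zero of $\Phi$ in $\mathcal I_\tau$. If there is none, take the right endpoint when $\Phi>0$ on $\mathcal I_\tau$, and the left endpoint otherwise.
> 3. Let $\tilde y$ be $Y^r_{i\tau}$ clipped to $\mathcal I_\tau$. Multiply each active weight by $1+\phi(\eta(g_\tau-\hat\theta^r_{i\tau}))(\tilde y-\hat\theta^r_{i\tau})$.

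## 4. Theoretical Analysis

Section 4.1 gives the benchmark for unlimited computation. Section 4.2 analyzes ResTrack, and Section 4.3 shows that its additional term is necessary.

### 4.1. Tracking with Unlimited Computation

**Theorem 4.1.** *Some online estimator has risk at most*
$$2\sigma^2\big(KqT+4M\log K+4s\log(KMT)\big)$$
*on $\mathcal C(K,s,m)$. If $K\ge2$ and $Km\le M/2$, every estimator has maximal risk $\gtrsim\sigma^2(KqT+M+s)$ on this class.*

*Remark 4.2.* The proof, in Appendix A.1, uses standard tools, and its estimator takes exponential time. The term $\sigma^2KqT$ is the risk of an oracle that knows every label. The proof also shows that a method using only the current step has maximal risk $\gtrsim\sigma^2MT$, even when $s=0$.

### 4.2. Tracking in Polynomial Time

The first lemma says that the filter is stable, has little bias, and passes little noise.

**Lemma 4.3 (Causal filter).** *Let $G\succeq0$ be $n\times n$ with $n\le2^{L-1}$, and let $F=F_\lambda(G)$. Then:*

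1. *$\|F\|\le1$;*
2. *$\|(I-F)G^{1/2}\|^2\le L^2\lambda$;*
3. *if $G\preceq G_0+\frac{\lambda}{2L}I$ with $G_0\succeq0$, then $\|F\|_F^2\le1+2L\operatorname{tr}(G_0)/\lambda$.*

The second says that competing with an average costs only the *square root* of the spread of the averaged candidates. The other candidates may be arbitrarily bad.

**Lemma 4.4 (Aggregation).** *Outside an event of probability $O(2^{-6L})$, the following holds for all $r,i,J$ and every nonempty set of round-$r$ candidates on $J$. Let $\bar g$ be their average, and let $v$ be the average of $\|g-\theta_i\|_J^2$ over the set. Then*
$$\|\hat\theta_i^r-\theta_i\|_J^2\le2\|\bar g-\theta_i\|_J^2+C(L\sqrt v+L^2).$$

The proofs are in Appendices A.2 and A.3. They lead to the main result.

**Theorem 4.5 (Oracle inequality).** *For every $\Theta\in\mathbb R^{M\times qT}$, all $K,s,m$ and every $\Theta^*\in\mathcal C(K,s,m)$, ResTrack satisfies*
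$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le C\|\Theta-\Theta^*\|_F^2+CL^6\sigma^2\Big(KqT+\sqrt K\,(M+s)+\Gamma\Big).$$

*Remark 4.6.* The proof is in Appendix A.4. It cuts the history of each subgroup into epochs during which at least half of the initial members stay, and applies Lemma 4.4 to those members. Each round then replaces the total error by its geometric mean with the target rate, up to a constant.

If $m\gtrsim M/K$, then $\Gamma\lesssim K(qT+M+s)$. For fixed $K$, ResTrack is then minimax optimal up to logarithms, with no conjecture needed.

For example, take two balanced subgroups with $q=1$ and $T=s=M$. Clustering each step separately has maximal risk of order at least $\sigma^2M^2$. Low-rank bounds give no gain, since $\Theta$ can have rank of order $M$. ResTrack has risk $\tilde O(\sigma^2M)$.

### 4.3. The Computational Price of Drift

Consider a binary matrix with $n$ columns whose $n'$ rows are divided into $k_1$ known parts of equal size. Under $H_0$ its entries are independent fair bits. Under $H_1$ we also choose one uniformly random row in each part and a uniformly random set of $k_2$ columns, and set that submatrix to 1.

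**Assumption 4.7** ($k$-part bipartite planted clique; Brennan & Bresler, 2020, Conjecture 2.3). *Along any sequence of sizes tending to infinity with $n$ and $n'$ polynomially related, $k_1=o(\sqrt{n'})$ and $k_2=o(\sqrt n)$, no randomized polynomial-time test has both error probabilities tending to zero.*

As is usual in such reductions, procedures may depend on the size parameters and may use real arithmetic and Gaussian samples.

**Theorem 4.8.** *Suppose Assumption 4.7 holds. Consider any parameter sequence with $M\to\infty$, $qT\le M^{O(1)}$, $K\ge2$ and $K\bar m\le M/4$. For every $\gamma>0$ and every randomized polynomial-time estimator,*
$$\sup_{\Theta\in\mathcal C(K,s,m)}\mathbb E\|\hat\Theta-\Theta\|_F^2\ge M^{-\gamma}\sigma^2\,(KqT+M+s+\Gamma)$$
*for all large $M$. The estimator may be offline and may know $K,s,m$.*

*Remark 4.9.* The proof is in Appendix A.5. Apart from subpolynomial factors, Theorems 4.5 and 4.8 differ only by $\sqrt K$ on the term $M+s$. They match when $K=M^{o(1)}$. They also match for every admissible $K$ when $KqT\ge M+s$. Indeed, $B\ge1+s/M$, so in that case $\Gamma\ge K\sqrt{qT(M+s)}\ge\sqrt K(M+s)$.

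**Corollary 4.10.** *Under the conditions of Theorem 4.8 with $K$ fixed, the optimal polynomial-time risk is*
$$M^{\pm o(1)}\,\sigma^2\Big(qT+M+s+\sqrt{MqT\min\{T,\,s/\bar m\}}\Big),$$
*and ResTrack attains it. Its ratio to the minimax risk is at most $\tilde O(\sqrt{M/\bar m})\le\tilde O(M^{1/4})$, and is $\tilde O(1)$ when $s=0$. The ratio is $M^{1/4\pm o(1)}$ when $m,q\le\sqrt M$ and $s=qT\ge M$.*

*Proof.* Substitute (2) into Theorems 4.5 and 4.8 and compare with Theorem 4.1. Use $\sqrt{MqT}\le M+qT$ and $\sqrt{qTs}\le qT+s$. In the last case $s/\bar m\le T$, so the square root equals $M^{1/4}s$. ∎

## 5. Related Work

**Mutual transfer and clustered federated learning.** DiffS (Xu et al., 2022) and AdaGrP (Xu et al., 2024) recover the partition under a gap between standardized distances. IFCA (Ghosh et al., 2020) is analyzed for static, separated clusters. FedDrift (Jothimurugesan et al., 2023) handles drift with a tuned threshold. These works do not give an optimal rate in terms of the amount of drift.

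**Changing latent groups.** The case $s=0$ is the grouped fixed effects model of Bonhomme & Manresa (2015). Wang et al. (2024) allow the groups to change at a common break. Pensky (2019) and Lin & Lei (2024) study switching memberships in networks. Herbster et al. (2020) study tasks that switch among a few recurring hypotheses. Kane et al. (2023) estimate one mean online when a minority of sources is corrupted.

**Computational barriers.** For static Gaussian mixtures, the spectral threshold was conjectured to be the computational limit by Lesieur et al. (2016). Low-degree lower bounds are given by Even et al. (2025) and Carpentier & Verzelen (2026). The value of $\Gamma$ at $s=0$ corresponds to that threshold, which we do not claim as new. Our reduction builds on the Bernoulli rotations that Brennan & Bresler (2020) use for imbalanced mixtures. Assos et al. (2026) prove hardness of tracking a few recurring points in online convex optimization, and leave the optimal efficient rate of that problem open. To our knowledge, the dependence on $s$ and $m$ in (2), and an online method attaining it, are new.

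**Tools.** Algorithm 3 combines the multiplicative update of Cesa-Bianchi et al. (2007), mixing over learning rates (Koolen & van Erven, 2015), dyadic windows (Daniely et al., 2015), and the root-finding step of defensive forecasting (Vovk et al., 2005). A single factor in (4) is a variant of the least-mean-squares filter, whose contraction property goes back to Hassibi et al. (1996). The logarithmic bound for triangular truncation is due to Kwapień & Pełczyński (1970). The upper bound in Theorem 4.1 is a sequential use of the argument of Leung & Barron (2006).

## A. Proof of Theorems

We use four published facts.

- **(F1)** If $\zeta$ is standard Gaussian and $F$ is fixed, then $\|F\zeta\|\le\|F\|_F+x\|F\|$ with probability at least $1-e^{-x^2/2}$. This is Gaussian concentration.
- **(F2)** Let $\Xi$ be an $a\times n$ standard Gaussian matrix. Each of the bounds $\max_{\|z\|=1}\|\Xi z\|\le\sqrt a+\sqrt n+x$ and $\min_{\|z\|=1}\|\Xi z\|\ge\sqrt a-\sqrt n-x$ fails with probability at most $e^{-x^2/2}$ (Davidson & Szarek, 2001).
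- **(F3)** Let an $a\times n$ matrix $Q$ have independent centered entries bounded by 1, with variances summing to at most $v$ in each row and column. Then $\mathbb P(\|Q\|>x)\le(a+n)\exp\big(-\frac{x^2/2}{v+x/3}\big)$ (Tropp, 2012).
- **(F4)** For $\mu=1/\log M$ and large $M$, there is a randomized polynomial-time map sending the bit 1 to $\mathcal N(\mu,1)$ and a fair bit to $\mathcal N(0,1)$, each within total variation $O(M^{-3})$. This is the Gaussian rejection kernel of Brennan et al. (2018).

### A.1. Proof of Theorem 4.1

*Upper bound.* Split $Y$ into two independent copies $Y',Y''$ of variance $2\sigma^2$, and rescale this variance to 1. Let $\mathcal Z$ be the set of label arrays with at most $s$ switches, so that $|\mathcal Z|\le K^M(KMT)^s$.

For $z\in\mathcal Z$, let $f_{z,t}\in\mathbb R^{Mq}$ replace each $Y'_{i,t}$ by its subgroup average under $z$. Put
$$\ell_{z,t}=\|Y_t''-f_{z,t}\|^2-Mq,\qquad w_{z,t}\propto\exp\Big(-\tfrac14\sum_{u\le t}\ell_{z,u}\Big),\qquad \hat\Theta_t=\sum_zw_{z,t}f_{z,t},$$
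with the weights summing to 1. The divergence of $\hat\Theta_t$ in $Y''_t$ is $\frac12\sum_zw_{z,t}\|f_{z,t}-\hat\Theta_t\|^2$. Stein's formula therefore gives
$$\mathbb E\|\hat\Theta_t-\Theta_t\|^2=\mathbb E\sum_zw_{z,t}\ell_{z,t}.$$
Since $\mathrm{KL}(w_t\|w_{t-1})\ge0$,
$$\sum_zw_{z,t}\ell_{z,t}\le-4\log\sum_zw_{z,t-1}e^{-\ell_{z,t}/4}.$$
Summed over $t$, the right side telescopes to at most $\sum_t\ell_{z^*,t}+4\log|\mathcal Z|$, where $z^*$ is the true array. Finally, $\mathbb E\sum_t\ell_{z^*,t}\le KqT$.

*Lower bound.* Fix and reveal $K$ subgroups of size at least $m$. The remaining Gaussian mean problem has minimax risk $\sigma^2KqT$.

Next use two subgroups, each with $m$ permanent members. Give the other $M-2m\ge M/2$ clients independent fair labels at each of the first $T_0=1+\lfloor s/M\rfloor\le T$ steps, and freeze the labels afterwards. This uses at most $s$ switches. Let the two centers be known, at distance $\sigma$ up to step $T_0$ and equal afterwards. There are at least $MT_0/2\ge(M+s)/4$ independent two-point problems, each with Bayes risk $\gtrsim\sigma^2$.

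For Remark 4.2, draw the labels once and keep the distance $\sigma$ at every step. ∎

### A.2. Proof of Lemma 4.3

Let $A=H(H+\lambda I)^{-1}$, so that $F=A^L$ and $I-A=\lambda(H+\lambda I)^{-1}$. We have
$$(H+\lambda I)(H+\lambda I)^\top=HH^\top+\lambda G+\lambda^2I.$$
Multiplying by $(H+\lambda I)^{-1}$ on the left and by its transpose on the right gives
$$I=AA^\top+\lambda^{-1}(I-A)G(I-A)^\top+(I-A)(I-A)^\top.$$
All three terms are positive semidefinite. Hence $\|A\|\le1$, $\|I-A\|\le1$ and $\|(I-A)G^{1/2}\|^2\le\lambda$. Parts 1 and 2 follow, using $I-F=\sum_{j<L}A^j(I-A)$.

For part 3, we first show that $\operatorname{tri}$ increases the operator norm and the nuclear norm by a factor of at most $L$. Pad a symmetric matrix with zeros to size $2^{L-1}$. Its strictly lower triangular part is a sum of $L-1$ matrices, one for each dyadic scale. Each is obtained by keeping the diagonal blocks of that scale, and then keeping the rows in the second half and the columns in the first half of every block. Both operations contract both norms. Half the diagonal contributes at most half the norm, so the total factor is at most $L$.

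Put $\mu=\lambda/(2L)$. Write $G=G_1+G_2$, where $G_2$ is the positive part of $G-\mu I$. Then $\|G_1\|\le\mu$, and Weyl's monotonicity theorem gives $\|G_2\|_*\le\operatorname{tr}G_0$.

Since $A=(I-A)H/\lambda$, we have $A=A_1+A_2$ with $A_j=(I-A)\operatorname{tri}(G_j)/\lambda$. These satisfy
$$\|A_1\|\le\tfrac12,\qquad\|A_2\|_*\le L\operatorname{tr}(G_0)/\lambda.$$
Now $F=A_1^L+\sum_{j<L}A^{L-1-j}A_2A_1^j$. Because $\|F\|\le1$,
$$\|F\|_F^2\le\|F\|_*\le n2^{-L}+2\|A_2\|_*,$$
which proves part 3. ∎

### A.3. Proof of Lemma 4.4

Fix $r$ and $i$. Write $\hat\theta=\hat\theta_i^r$, $e=\theta_i-\hat\theta$ and $\xi=Y^r_i-\theta_i$.

The number of weights is at most $2T(2L+2)M(L+1)\le2^{3L}$. At column $\tau$ their sum changes by $\Phi(\hat\theta_\tau)(\tilde y-\hat\theta_\tau)$, which is nonpositive by step 2. Every multiplier lies in $[\frac12,\frac32]$. Thus every weight stays in $(0,2^{3L}]$.

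For a pair $(g,\eta)$ on $J$, put $x_\tau=\eta(g_\tau-\hat\theta_\tau)$ and $h_\tau=\phi(x_\tau)$. Given all copies other than $Y^r$, the value $h_\tau$ depends only on $\xi_1,\dots,\xi_{\tau-1}$. Hence $\exp(-\sum_Jh_\tau\xi_\tau-\frac12\sum_Jh_\tau^2)$ has mean 1. With probability at least $1-e^{-b^2/2}$,
$$-\sum_Jh_\tau\xi_\tau\le\tfrac12\sum_Jh_\tau^2+\tfrac12b^2. \tag{5}$$
Require (5) for all $r,i,g,\eta$, and require every noise entry of every copy to be at most $b$ in absolute value. These are $O(2^{5L})$ conditions, each failing with probability at most $2e^{-8L}$. All of them hold outside an event of probability $O(2^{-6L})$.

When they hold, $\tilde y=Y^r_{i\tau}$, $|e_\tau|\le3b$ and $|e_\tau+\xi_\tau|\le4b$. The bound on the weight and the inequality $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$ give
$$\sum_Jh_\tau(e_\tau+\xi_\tau)\le3L+16b^2\sum_Jh_\tau^2.$$
Adding (5) gives $\sum_J h_\tau e_\tau\le b^2+17b^2\sum_J x_\tau^2$. Also $|x-\phi(x)|\le2bx^2$ for all real $x$, so replacing $h_\tau$ by $x_\tau$ costs at most $6b^2\sum_Jx_\tau^2$. Dividing by $\eta$,
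$$\langle e,g-\hat\theta\rangle_J\le b^2/\eta+23b^2\eta\|g-\hat\theta\|_J^2.$$
Average this over the given candidates with a common $\eta$. The left side is at least $\frac12\|e\|_J^2-\frac12\|\bar g-\theta_i\|_J^2$. The right side is at most $b^2/\eta+46b^2\eta(\|e\|_J^2+v)$. Since $46b^2\eta\le\frac14$,
$$\|e\|_J^2\le2\|\bar g-\theta_i\|_J^2+4b^2/\eta+184b^2\eta v.$$
If $\sqrt v\le2^L$, the grid contains an $\eta$ with $1/\eta$ within a factor 2 of $\max(184b^2,\sqrt v)$, and the lemma follows. Otherwise $\|e\|_J^2\le9b^2n_J\le9b^2\sqrt v$ directly. ∎

### A.4. Proof of Theorem 4.5

We use the units of Section 3. The labels and subgroups below are those of $\Theta^*$. Put $\mathcal A=\|\Theta-\Theta^*\|_F^2$ and $\mathcal L_r=\|\hat\Theta^r-\Theta\|_F^2$.

**Step 1: Epochs.** Let $c_{k,t}=|S_{k,t}\triangle S_{k,t-1}|$, so that $\sum_{k,t}c_{k,t}\le2s$. For each $k$, repeat the following construction. Take the first uncovered step $t_0$ with $S_{k,t_0}\neq\emptyset$, and put $w=|S_{k,t_0}|$. Take the largest $t_1\le T$ with $\sum_{t_0<t\le t_1}c_{k,t}\le w/2$.

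Call $(k,[t_0,t_1])$ an *epoch* of size $w$ and length $n=q(t_1-t_0+1)$. Its *core* $S^\circ$ consists of the clients that belong to subgroup $k$ throughout. Then $|S^\circ|\ge w/2$, and the subgroup has at most $3w/2\le3|S^\circ|$ members at each step of the epoch.

If $t_1<T$, then $\sum_{t_0<t\le t_1+1}c_{k,t}>w/2$, and these ranges of $(k,t)$ are disjoint for different epochs. So the sizes of such epochs sum to at most $4s$. At most $K$ epochs end at $T$, and their cores are disjoint. Each step lies in at most $K$ epochs. Summing over epochs,
$$\sum w\le2M+4s,\qquad\sum n\le KqT. \tag{6}$$
Since $w\ge m$, we have $\min(w^2,M)=w\min(w,M/w)\le wM/\bar m$. There are at most $KT$ epochs, so
$$\sum\min(w^2,M)\le\min\{KTM,\ KM+4sM/\bar m\}\le4KMB.$$
By Cauchy–Schwarz,
$$\sum\min(w,\sqrt M)\sqrt n\le2\Gamma. \tag{7}$$

Within an epoch there are at most $3w/2$ maximal stays of a client in the subgroup. Cut each stay into at most $2L$ windows, and call the resulting pairs $(i,J)$ *pieces*. An epoch has at most $3wL$ pieces, and each of its steps lies in at most $3w/2$ of them. The pieces of all epochs partition $[M]\times[T]$, and there are $O(L(M+s))$ of them. The sets $S^\circ\times[t_0,t_1]$ are pairwise disjoint.

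**Step 2: A good event.** Fix $r$ and let $E=\Theta-\hat\Theta^{r-1}$, which is independent of $(U^r,V^r)$. In Algorithm 2, $D=E_J+\Xi$ with $\Xi$ standard Gaussian.

Let $\Pi$ project onto the column space of $E_J$, which has dimension at most $n_J$. By (F2), with probability at least $1-3e^{-8L}$,
$$\|\Xi^\top\Xi-MI\|\le2\sqrt M\omega+\omega^2,\qquad\|\Pi\Xi\|\le2\omega.$$
Moreover $\pm(E_J^\top\Xi+\Xi^\top E_J)\preceq\frac12E_J^\top E_J+2\Xi^\top\Pi\Xi$. The choice of $\nu_J$ therefore gives
$$\tfrac12E_J^\top E_J\preceq G\preceq\tfrac32E_J^\top E_J+2\nu_JI. \tag{8}$$
Let $\zeta_j=(V_j^r-\theta_j)_J$, which is independent of the filters. By (F1), each of the bounds
$$\|F\zeta_j\|\le\|F\|_F+b\|F\|,\qquad\Big\|\frac1{|S^\circ|}\sum_{j\in S^\circ}\zeta_j\Big\|\le\frac{\sqrt{n_J}+b}{\sqrt{|S^\circ|}} \tag{9}$$
fails with probability at most $e^{-8L}$.

We require (8) and (9) for all rounds, windows, filters, clients and cores, together with the conditions of Appendix A.3. The total failure probability is $O(2^{-6L})$. Steps 3 and 4 take place on this event.

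**Step 3: One round.** Consider a piece $(i,J)$ of an epoch with size $w$, length $n$ and core $S^\circ$. For a filter $F$ chosen below, take the candidates $g_j$ with $j\in S^\circ$. They satisfy
$$d_j:=g_j-\theta_{j,J}=-(I-F)E_{j,J}+F\zeta_j.$$
Let $\bar d$, $v'$ and $a$ be the averages over $j\in S^\circ$ of $d_j$, $\|d_j\|^2$ and $\|\theta_j-\theta_i\|_J^2$, respectively. Lemma 4.4 and $L\sqrt a\le a+L^2$ give
$$\|\hat\theta_i^r-\theta_i\|_J^2\lesssim a+L^2+\|\bar d\|^2+L\sqrt{v'}. \tag{10}$$
On $J$ we have $\theta^*_j=\theta^*_i$ for all $j\in S^\circ$. Hence
$$a\le2\|\theta_i-\theta_i^*\|_J^2+\frac2{|S^\circ|}\sum_{j\in S^\circ}\|\theta_j-\theta_j^*\|_J^2.$$
By Step 1, the terms $a$ sum to at most $8\mathcal A$ over all pieces, and the terms $L^2$ sum to $O(L^3(M+s))$. It remains to bound the last two terms of (10).

*Small epochs, $w<\sqrt M$.* Take $F=I$. By (9), $\|\bar d\|^2\lesssim Ln/w$ and $v'\lesssim Ln$. The epoch contributes $O(L^3(n+w\sqrt n))$.

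*Large epochs, $w\ge\sqrt M$.* Take $F=F_\lambda(G)$, where $\lambda$ is the smallest grid value that is at least $\sqrt Kw$. It exists because $\sqrt Kw\le2^{2L}$. Since $\nu_J\lesssim L(\sqrt{Mn}+n)$,
$$\sqrt Kw\le\lambda\lesssim L^2(\sqrt{Mn}+n)+\sqrt Kw.$$
We have $2\nu_J\le\lambda/(2L)$, so (8) and Lemma 4.3 give
$$\|F\|\le1,\qquad\|(I-F)E_J^\top\|^2\le2L^2\lambda,\qquad\|F\|_F^2\le1+3L\|E_J\|_F^2/\lambda.$$
The core average of the rows of $E_J$ is $E_J^\top u$ with $\|u\|^2=1/|S^\circ|$. With (9), this gives $\|\bar d\|^2\lesssim(L^2\lambda+Ln)/w$. Over the pieces of the epoch, these terms sum to
$$O\big(L^5(\sqrt{Mn}+n)+L^3\sqrt Kw\big).$$
For the spread, (9) gives
$$v'\lesssim\frac1{|S^\circ|}\sum_{j\in S^\circ}\|E_j\|_J^2+L+\frac{L\|E_J\|_F^2}{\sqrt Kw}.$$
Sum this over all pieces of all large epochs. By the covering properties in Step 1, the three terms contribute $O(\mathcal L_{r-1})$, $O(L^2(M+s))$ and $O(L\sqrt K\mathcal L_{r-1})$. Cauchy–Schwarz over these $O(L(M+s))$ pieces yields
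$$L\sum\sqrt{v'}\lesssim L^2\sqrt{\sqrt K(M+s)\,\mathcal L_{r-1}}+L^3(M+s).$$

Put $\mathcal R=\mathcal A+L^5\big(KqT+\sqrt K(M+s)+\Gamma\big)$. Summing (10) over all pieces and using (6) and (7), we obtain
$$\mathcal L_r\lesssim\mathcal R+\sqrt{\mathcal R\,\mathcal L_{r-1}}. \tag{11}$$

**Step 4: Iteration.** Let $x_r=\max(1,\mathcal L_r/\mathcal R)$. By (11), $x_r\le C\sqrt{x_{r-1}}$ with $C\ge1$. Also $x_0\le b^2MqT\le4^L$. Since $2^R\ge L$,
$$x_R\le C^2x_0^{2^{-R}}\le4C^2.$$

**Step 5: Expectation.** Every output lies in its interval $\mathcal I_\tau$. So on every outcome,
$$\mathcal L_R\le\sum_{i,\tau}\big(2b+|Y^0_{i\tau}-\theta_{i\tau}|\big)^2.$$
The right side has root mean square $O(L2^L)$. By Cauchy–Schwarz, the failure event contributes $O(L2^{-2L})$ to the risk. Thus $\mathbb E\mathcal L_R\lesssim\mathcal R$. Returning to the original units multiplies the rate term by $(3R+1)\sigma^2\lesssim L\sigma^2$. ∎

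### A.5. Proof of Theorem 4.8

Set $\sigma=1$. Suppose the bound fails along a subsequence. Decreasing $\gamma$ if necessary, assume $\gamma\le\frac14$. Let $\mathcal R^*$ be the maximal risk of the estimator. The lower bound of Theorem 4.1 forces
$$KqT+M+s\lesssim M^{-\gamma}\Gamma,\qquad\mathcal R^*\lesssim M^{-\gamma}\Gamma. \tag{12}$$
We build a test that contradicts Assumption 4.7.

**Step 1: Parameters.** Put
$$B'=\min\Big\{T,\,1+\Big\lfloor\frac s{6K\bar m}\Big\rfloor\Big\}\asymp B,\qquad n=q\lfloor T/B'\rfloor,\qquad\Lambda=\frac{\sqrt{Mn}}{\bar m}\le\sqrt n.$$
Then $\Gamma\asymp KB\bar m\Lambda$, $KqT\asymp KBn$ and $KB\bar m\le M+s$. So (12) gives
$$\Lambda\gtrsim M^\gamma,\qquad M^{2\gamma}\lesssim n\lesssim M^{1-2\gamma}.$$
Take the planted clique problem with $n$ columns and
$$k_1=\lfloor M^{1/2-\gamma/4}\rfloor,\qquad k_2=\lfloor\sqrt n\,M^{-\gamma/4}\rfloor,\qquad P=\lceil M/k_1\rceil,\qquad n'=k_1P.$$
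Assumption 4.7 applies to these sizes. Finally, put
$$\pi=2\bar m/M,\qquad\rho=\frac{\pi}{1-(K-2)\pi}.$$
Since $K\pi\le\frac12$, we have $\pi\le\rho\le2\pi\le\frac12$.

**Step 2: One hidden subgroup.** Apply (F4) to each entry of the input. Up to total variation $o(1)$, the result is $Z=\mu xy^\top$ plus standard Gaussian noise. Under $H_1$, the vectors $x$ and $y$ indicate the planted rows and columns. Under $H_0$ the signal is absent.

Divide the clients into $k_1$ parts of size at most $P$. Let $Q$ be the $M\times n'$ block diagonal matrix that pairs these parts with the parts of the input rows. The entries in its blocks are independent copies of $\mathrm{Bernoulli}(\rho)-\rho$. Let $N$ be an $n\times n$ standard Gaussian matrix. Define
$$\mathcal T(Z)=\kappa\,QZN^\top,\qquad\kappa^{-1}=3\sqrt{n\rho P}\log M.$$
Since $\rho P\ge M^{\gamma/4}$, facts (F3) and (F2) give $\|Q\|\le\sqrt{\rho P}\log M$ and $\|N\|\le3\sqrt n$ with probability $1-o(1)$. If either bound fails, the test accepts $H_0$. Otherwise $\mathcal T$ is a contraction in Frobenius norm.

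Add independent Gaussian noise of covariance $I-\mathcal T\mathcal T^*$ to $\mathcal T(Z)$, and call the result $Z'$. Its noise is standard. With a fresh standard Gaussian matrix $\Xi'$, put $Z^\pm=(Z'\pm\Xi')/\sqrt2$. Up to total variation $o(1)$,
$$Z^\pm=(\chi-\rho\mathbf 1)a^\top+\Xi^\pm, \tag{13}$$
where $\Xi^+$ and $\Xi^-$ are standard Gaussian, independent of each other and of $(\chi,a)$. Under $H_0$ we have $a=0$.

Under $H_1$, the vector $\chi=Qx+\rho\mathbf 1$ has independent $\mathrm{Bernoulli}(\rho)$ entries, because $x$ selects one column of each block. Independently of it, $a=\kappa\mu Ny/\sqrt2\sim\mathcal N(0,\delta^2I_n)$, where
$$n\delta^2=\frac{k_2}{18\rho P\log^4M}\asymp\frac{\Lambda M^{-\gamma/2}}{\log^4M}. \tag{14}$$
From now on we work with the exact law (13).

**Step 3: Exchangeable subgroups.** Add a single vector $c\sim\mathcal N(0,\rho(1-\rho)\delta^2I_n)$ to every row of $Z^+$. Under $H_1$ the rows now have the two centers
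$$\alpha_0=c-\rho a,\qquad\alpha_1=c+(1-\rho)a.$$
These are jointly Gaussian and uncorrelated, hence independent. Their covariances are $\rho\delta^2I$ and $(1-\rho)\delta^2I$.

Draw $\alpha_2,\dots,\alpha_{K-1}$ independently from $\mathcal N(0,(1-\rho)\delta^2I)$. Treat the rows independently as follows. For each $k\in\{2,\dots,K-1\}$, with probability $\pi$, replace the row by $\alpha_k$ plus fresh standard noise. With the remaining probability $1-(K-2)\pi$, keep it.

Under $H_1$ the labels are independent. By the choice of $\rho$, each of $1,\dots,K-1$ has probability $\pi$. The joint law of centers, labels and data is therefore invariant under permutations of these $K-1$ labels. Call a sample from this law an *episode*.

**Step 4: A drifting instance.** Form $B'$ consecutive blocks of $\lfloor T/B'\rfloor$ steps. Put the matrix of Step 3 in a uniformly random block, and fill the others with independently simulated episodes. In any remaining steps, keep the last labels and use zero centers. Run the estimator on the result.

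Under $H_1$, let $\mathcal E$ be the event that in every episode each subgroup $1,\dots,K-1$ has size in $[\bar m,3\bar m]$. Since $\bar m\ge\sqrt M$, Chernoff's inequality gives $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, subgroup 0 has at least $M/4\ge m$ members, and there are at most $6K\bar m(B'-1)\le s$ switches. So the mean matrix lies in $\mathcal C(K,s,m)$.

The episodes are identically distributed and independent of the chosen block, and the subgroups $1,\dots,K-1$ are exchangeable. Let $\mathcal L'$ be the loss on subgroup 1 in the chosen block. Then
$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal L']\le\frac{\mathcal R^*}{(K-1)B'}\lesssim M^{-\gamma}\bar m\Lambda.$$
Write $\hat\theta_i$ for the estimate of row $i$ on that block. By Markov's inequality, with probability $1-o(1)$ some member $i^*$ of subgroup 1 satisfies
$$\|\hat\theta_{i^*}-\alpha_1\|^2\le M^{-3\gamma/4}\Lambda.$$
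Also $\|a\|^2\ge n\delta^2/2$ with probability $1-o(1)$. By (14), on these events
$$\|\hat\theta_{i^*}-c-(1-\rho)a\|=o(\|a\|),\qquad\|a\|^2\gtrsim M^{\gamma/2}/\log^4M. \tag{15}$$

**Step 5: The test.** Let $z_i$ be the unit vector in the direction of $\hat\theta_i-c$, or a fixed unit vector if this is zero. Reject $H_0$ when
$$\max_i\langle z_i,Z_i^-\rangle>2\sqrt{\log M}.$$
The vectors $z_i$ are independent of $\Xi^-$. Under either hypothesis, therefore, $\max_i|\langle z_i,\Xi_i^-\rangle|\le2\sqrt{\log M}$ with probability at least $1-2/M$. In particular, the probability of rejecting under $H_0$ tends to zero.

Under $H_1$ we have $\chi_{i^*}=1$. By (15), with probability $1-o(1)$,
$$\langle z_{i^*},Z^-_{i^*}\rangle\ge\|a\|/4-2\sqrt{\log M}>2\sqrt{\log M}.$$
The test runs in polynomial time and both of its error probabilities vanish. This contradicts Assumption 4.7. ∎

## B. Complexity

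On a window $J$, Algorithm 2 forms $G$ and applies $O(L)$ filters to $M$ vectors by triangular solves. This takes $O(L^2Mn_J^2)$ operations, and $\sum_Jn_J^2\le2(qT)^2$.

Algorithm 3 has $O(ML^3)$ active weights per client and column. It finds a zero of a piecewise linear function by sorting the breakpoints.

ResTrack thus uses $\tilde O(MqT(M+qT))$ arithmetic operations in total. Each client sends and receives $q$ numbers per step.

## C. Limitation Discussion

- **Growing $K$.** When $K$ is a power of $M$ and $KqT<M+s$, our bounds can differ by up to $\sqrt K$. The static problem with many clusters in moderate dimension is already delicate (Carpentier & Verzelen, 2026).
- **Hardness assumption.** Theorem 4.8 and the lower bounds in Corollary 4.10 depend on Assumption 4.7. All other results are unconditional.
- **Model and output.** The noise is Gaussian and independent across steps, and its level and the horizon are known. The parameter sequence does not react to the noise. ResTrack outputs parameters rather than a partition, since labels cannot be recovered without separation.
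- **Practice.** Constants and logarithms have not been optimized, and we report no experiments.
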